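# The Minimax Regret of Low-rank Tensor Bandits with Growing Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

In a low-rank tensor bandit, the arms are the entries of an unknown order-$d$ tensor with side length $p$ and Tucker ranks at most $r$. For bounded rank and horizon $n$, Zhou et al. (2020) proved a regret bound with leading term $\sqrt{p^{d-1}n}$. We determine the minimax regret, up to logarithmic factors, for every fixed order $d\ge2$ and every rank $2\le r\le p$. Suppose the nonzero singular values of all matricizations are at least $p^{d/2}/(\kappa\sqrt r)$, where $\kappa$ exceeds a constant. For $n\ge\kappa^8(pr+r^d)$ the minimax regret is $\tilde\Theta(\sqrt{nH})$, where
$$H=r^d+\min\{\kappa pr,\ p^2r^{\min(d-2,2)}\}+\min\{\kappa\sqrt{pr^{d+1}},\ pr^{d-1}\}.$$
For constant $\kappa$ it is $\tilde\Theta(\min\{n,\sqrt{n(pr+r^d)}\})$ at every horizon, so the effective number of arms equals the number of parameters. The upper bound is attained by a polynomial-time elimination algorithm whose nearly unbiased estimates come with computable error certificates. The lower bound hides the best arm in the product of two weak perturbations.

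## 1 Introduction

Many online decisions are assembled from several parts, such as an audience, an offer and a channel. With $d$ parts and $p$ options for each, the mean rewards form a tensor with $p^d$ entries, too many to try one at a time. If the Tucker ranks are at most $r$, the tensor has only about
$$D=pr+r^d$$
parameters. It is natural to ask whether a learner can act as though there were only $D$ arms.

Zhou et al. (2020) introduced this problem and proposed `tensor elimination`. Their main theorem allows $r=O(p^{1/(d-1)})$. It reduces the problem to a linear bandit of effective dimension $p^d-(p-r)^d\asymp rp^{d-1}$, after an initialization of at least $p^{d/2}$ steps. Both quantities can be far larger than $D$, and no lower bound was given.

In this article we identify the effective number of arms as a joint function of dimension, rank and conditioning. Let $\kappa\ge1$ be the conditioning parameter of Assumption 2 below, let $d'=\min\{d-2,2\}$, and put
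$$H=r^d+H_1+H_2,\qquad H_1=\min\{\kappa pr,\ p^2r^{d'}\},\qquad H_2=\min\{\kappa\sqrt{pr^{d+1}},\ pr^{d-1}\}.\tag{1}$$
Then $D\le H\le2\kappa D$. We give an algorithm, `certified elimination`, with regret $\tilde O(\sqrt{nH}+\kappa^4D)$, and we prove a lower bound of $\tilde\Omega(\min\{n,\sqrt{nH}\})$. Table 1 compares these results with earlier ones.

| Algorithm | Leading term of the regret |
|---|---|
| `vectorized UCB` | $\sqrt{p^dn}$ |
| `tensor epoch-greedy` (Zhou et al., 2020) | $r^{1/3}p^{(d+1)/3}n^{2/3}$ |
| `tensor elimination` (Zhou et al., 2020) | $\sqrt{rp^{d-1}n}$ |
| `TOFU` (Shi et al., 2023), general arm sets | $p^2r^{d-2}\sqrt n$ |
| `certified elimination`, $\kappa=O(1)$ | $\sqrt{(pr+r^d)n}$, optimal |
| `certified elimination`, general $\kappa$ | $\sqrt{nH}$, optimal |

*Table 1. Logarithms and constants depending on $d$ are omitted. For `tensor elimination` we display the factor $r$ contained in its effective dimension.*

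The three terms of (1) measure uncertainty in the core, in a pair of factor matrices, and in a factor matrix together with the core. In the range $r=O(p^{1/(d-1)})$ we have $H\asymp H_1$. There the regret grows like $\sqrt\kappa$ until it saturates at $p\sqrt n$ for $d=2$, at $p\sqrt{rn}$ for $d=3$, and at $pr\sqrt n$ for every $d\ge4$.

Two lines of earlier work bear on these results. The first concerns low-rank bandits. Katariya et al. (2017) treated rank-one matrices, and Jun et al. (2019) introduced the reduction to a linear bandit through estimated subspaces. Shi et al. (2023) observed that for tensors it suffices to keep the directions that leave these subspaces in at most two modes, and we use a refinement of that idea. They also allow dense actions, as do Li et al. (2025) and Liu et al. (2026), and lower bounds for such actions do not apply to entries. For matrices, Stojanovic et al. (2023) obtained $\tilde O(\sqrt{pn})$ times the ratio of the largest to the smallest gap, a ratio that can be unbounded. Jedra et al. (2024) obtained $\tilde O(r^{5/4}p^{3/4}\sqrt n)$ for well-conditioned incoherent matrices whose rows arrive as contexts. They treat the linearization error as misspecification, which in general is amplified by the square root of the dimension (Lattimore et al., 2020). Our algorithm avoids this amplification, but it needs control of all coordinates of the arm.

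The second line concerns estimation and testing. We sample fibers, as do Krishnamurthy and Singh (2013) and Zhang (2019). We correct an estimate along a tangent space, as in debiased inference (Chen et al., 2019; Li et al., 2026). We estimate a matrix inverse by a Neumann series with independent factors, a device found in Robins et al. (2008) and Agarwal et al. (2017). Our certificate is related to the upward bias of the jackknife variance (Efron and Stein, 1981). The lower bound uses informative but costly arms (Hao et al., 2020) and the second-moment method (Ingster and Suslina, 2003).

Section 2 fixes notation. Section 3 gives the model, the algorithm and the two theorems. All proofs are in the supplement.

## 2 Notation and Tensor Algebra

Let $[k]=\{1,\dots,k\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\mathbf A(i)$ for the $i$-th row of a matrix, and $\mathcal X(a)$ for the entry of a tensor at $a=(a_1,\dots,a_d)$. Constants, including those hidden by $\lesssim$ and $\asymp$, depend only on $d$.

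A mode-$j$ fiber of $\mathcal X\in\mathbb R^{p_1\times\cdots\times p_d}$ is a vector obtained by fixing all coordinates except the $j$-th. These fibers are the columns of the matricization $\mathcal M_j(\mathcal X)$, whose rank is the $j$-th Tucker rank. The product $\mathcal X\times_j\mathbf A$ applies $\mathbf A$ to every mode-$j$ fiber. We abbreviate
$$[\![\mathcal S;\mathbf A_1,\dots,\mathbf A_d]\!]=\mathcal S\times_1\mathbf A_1\cdots\times_d\mathbf A_d,$$
and say that the core $\mathcal S$ occupies slot $0$ and the factor $\mathbf A_j$ occupies slot $j$.

For $\mathcal X\ne0$, let $\sigma(\mathcal X)$ be the smallest nonzero singular value among all matricizations, divided by $\sqrt{p_1\cdots p_d}$. Repeating slices of a tensor preserves its ranks. If every mode-$j$ index is repeated at least $t_j$ times, each unnormalized singular value is multiplied by at least $\sqrt{t_1\cdots t_d}$.

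## 3 Tensor Bandits

At step $t$ the learner pulls an arm $I_t\in[p]^d$ and observes $y_t=\mathcal X(I_t)+\eta_t$. Every pull gives a fresh independent draw from the reward distribution of that arm. The cumulative regret is
$$\mathrm R_n=\sum_{t=1}^n\Big(\max_a\mathcal X(a)-\mathcal X(I_t)\Big).$$
The learner is given $n$, a confidence level $\delta\in(0,1)$, and the bounds $r$ and $\kappa$ of Assumption 2.

### 3.1 Certified Elimination

Suppose the surviving arms have gaps $O(\varepsilon)$ and must be estimated to accuracy $\varepsilon$. We can afford about $H/\varepsilon^2$ pulls of these arms, but only $H/\varepsilon$ pulls of arbitrary arms. A randomized *trial* uses both budgets on a set $B$ of arms. For each $a\in B$ it either reports an estimate or abstains.

With sufficiently large constants $C_0$ and $C_1$, set
$$L=\lceil C_0\log(2n/\delta)\rceil,\quad\lambda^2=11(dL+2),\quad P=2p,\quad s^2=\frac1{2^{2d+1}\kappa^2r},\quad q=\Big\lceil\frac{C_0\log(2r)}{s^2}\Big\rceil,$$
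$$N_0=C_1(\kappa^4D+H/\varepsilon),\qquad N=\lceil2(1+\lambda^2)N_0\rceil,\qquad N_B=\lceil2(1+\lambda^2)C_1H/\varepsilon^2\rceil .$$

A *sketch of size $N$* of a list of $m$ arms pulls $N$ independent uniform positions $k_1,\dots,k_N$ and returns $(m/N)\sum_ty_t\mathbf e_{k_t}$. It is unbiased for the vector of means. Since $\mathbb Ey_t^2\le2$ under the assumptions below, its covariance is at most $(2m/N)\mathbf I$. We call $2m/N$ its *nominal variance*.

A trial on $(B,\varepsilon)$ has four steps.

**Step 1: replication.** Let $\nu$ be uniform on $B$, with marginals $\nu_j$. In each mode $j$, repeat index $i$ at least $1+\lfloor p\nu_j(i)\rfloor$ times, with exactly $P$ indices in total. Pulling a copy means pulling the original. Within the trial, $\mathcal X$ denotes this enlarged tensor, and original indices are identified with their first copies. Let $\mu$ be the law of the arm obtained by drawing $a\sim\nu$ and replacing each coordinate, independently with probability $1/2$, by a uniform element of $[P]$.

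**Step 2: rough subspaces.** For each $j$, draw $q$ independent arms from $\mu$, and let $\mathbf Y_j\in\mathbb R^{P\times q}$ consist of the mode-$j$ fibers through them. Pull each position of $\mathbf Y_j$ exactly $\lceil q/P\rceil$ times. The sample means give an estimate $\hat{\mathbf G}_j$ of $\mathbf G_j=\mathbf Y_j/\sqrt{Pq}$. Let $\mathbf U_j\boldsymbol\Lambda_j\mathbf V_j^\top$ be the part of its singular value decomposition with singular values at least $s/2$, and put $\boldsymbol\Psi_j=\mathbf U_j/\sqrt P$. If this part has rank $0$ or more than $r$, abstain on all arms.

**Step 3: pilot fit.** A *fit* uses one sketch $\hat{\mathcal X}_0$ of the whole tensor and $L$ sketches $\hat{\mathbf Y}_{j,1},\dots,\hat{\mathbf Y}_{j,L}$ of each $\mathbf Y_j$, all independent and of size $N$. It returns the core $\hat{\mathcal S}=[\![\hat{\mathcal X}_0;\boldsymbol\Psi_1^\top,\dots,\boldsymbol\Psi_d^\top]\!]$ and the factors $\hat{\mathbf A}_j=\mathbf A_j^{(L)}$, where $\mathbf A_j^{(0)}=0$ and
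$$\mathbf A_j^{(l)}=\mathbf A_j^{(l-1)}+\big(\mathbf I-\mathbf A_j^{(l-1)}\boldsymbol\Psi_j^\top\big)\hat{\mathbf Y}_{j,l}\mathbf V_j\boldsymbol\Lambda_j^{-1}/\sqrt q.\tag{2}$$
Compute a pilot fit $(\tilde{\mathcal S},\tilde{\mathbf A}_1,\dots,\tilde{\mathbf A}_d)$ and set
$$B'=\{a\in B:\ \|\tilde{\mathbf A}_j(a_j)\|^2\le100dr\text{ for all }j\}.$$
If $B'$ is empty, abstain on all arms.

For $T\subseteq\{0,\dots,d\}$, let $\mathbb V_T$ be the span of the tensors obtained from $[\![\tilde{\mathcal S};\tilde{\mathbf A}_1,\dots,\tilde{\mathbf A}_d]\!]$ by putting arbitrary components in the slots $T$. Let $\mathcal T$ consist of:

- all $T$ with $|T|\le1$;
- all pairs $\{j,k\}\subseteq[d]$, if $H_1=p^2r^{d'}$;
- all pairs $\{0,j\}$, if $H_2=pr^{d-1}$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^{B'}$ onto the restriction of $\sum_{T\in\mathcal T}\mathbb V_T$ to $B'$.

**Step 4: correction and certificate.** Compute a fresh fit and a sketch $\hat{\mathbf y}$ of $B'$ of size $N_B$. Set
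$$Z=\Pi\hat{\mathbf y}+(\mathbf I-\Pi)\,[\![\hat{\mathcal S};\hat{\mathbf A}_1,\dots,\hat{\mathbf A}_d]\!]\big|_{B'}.\tag{3}$$
Given Steps 1–3, $Z$ is a function of $dL+2$ independent sketches and is affine in each of them. Holding the data fixed, add to every coordinate of each of these sketches an independent centered Gaussian whose variance is $\lambda^2$ times the nominal variance. Let $v(a)$ be the variance of $Z(a)$ under this artificial noise. Report the unperturbed $Z(a)$ if $a\in B'$ and $v(a)\le\varepsilon^2/4$. Otherwise abstain on $a$.

The outer loop is phased elimination (Lattimore and Szepesvári, 2020). Within a phase, trials are repeated on the arms that still lack an estimate.

> **Algorithm 1: `certified elimination`**
>
> Set $\mathbb A_1=[p]^d$ and $\varepsilon_k=2^{-k}$. Stop as soon as $n$ pulls have been made.
>
> For $k=1,2,\dots$, as long as $\varepsilon_k\ge L^2\sqrt{H/n}$:
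>
> 1. Set $B=\mathbb A_k$.
> 2. Repeat for $L$ rounds, or until $B$ is empty. Run $L$ independent trials on $(B,\varepsilon_k)$. Each arm with more than $3L/4$ reports receives their median as its estimate $\hat x_k(a)$ and leaves $B$.
> 3. Give any arm left in $B$ the estimate $0$. Set $\mathbb A_{k+1}=\{a\in\mathbb A_k:\hat x_k(a)\ge\max_{a'\in\mathbb A_k}\hat x_k(a')-2\varepsilon_k\}$.
>
> Pull any surviving arm for the remaining steps.

The first two moments of the perturbed factors can be propagated through (2), so $v(a)$ can be computed exactly. The algorithm uses a number of arithmetic operations and singular value decompositions that is polynomial in $p^d$ and $n$.

### 3.2 Regret Analysis of Certified Elimination

**Assumption 1 (Sub-Gaussian noise).** For every arm, the noise satisfies $\mathbb E\exp(u\eta)\le\exp(u^2/2)$ for all $u\in\mathbb R$.

**Assumption 2.** The reward tensor is nonzero, has Tucker ranks at most $r\le p$, and satisfies $\|\mathcal X\|_\infty\le1$ and $\sigma(\mathcal X)\ge1/(\kappa\sqrt r)$, where $\kappa\ge1$. We denote this class by $\mathcal C(p,r,\kappa)$.

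A tensor with entries in $[-1,1]$ and a matricization of rank $r$ has $\sigma(\mathcal X)\le1/\sqrt r$. Thus $\kappa$ measures the distance from the best possible conditioning. If $\alpha=p^{d/2}\|\mathcal X\|_\infty/\|\mathcal X\|_F$ is the spikiness and the matricizations have condition numbers at most $\kappa'$, one may take $\kappa=\alpha\kappa'/\|\mathcal X\|_\infty$. No separate incoherence assumption is made.

The following lemma justifies the certificate in Step 4. It needs only second moments.

**Lemma 1.** *Let $\hat\theta_1,\dots,\hat\theta_m$ be independent random vectors with means $\theta_l$ and covariances at most $\omega_l\mathbf I$. Let $f$ be a real function that is affine in each of its $m$ arguments. Let $\mathbf g_l\sim N(0,\omega_l\mathbf I)$ be independent of each other and of $\hat\theta$, and put*
$$v=\operatorname{Var}\big(f(\hat\theta+\sqrt{11m}\,\mathbf g)\mid\hat\theta\big).$$
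*Then $\mathbb P\big(|f(\hat\theta)-f(\theta)|>\sqrt v\big)\le1/10$.*

**Theorem 1.** *Let $d\ge2$ and suppose Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm R_n\le C\big(L^2\sqrt{nH}+L^5\kappa^4D\big),$$
*where $L\asymp\log(2n/\delta)$ and $C$ depends only on $d$.*

The proof is in Section S.1.1. The projection in (3) removes the linear part of the estimation error. What remains is small on average over $B'$, but it can be large at individual arms. Lemma 1 tells the learner which estimates to trust, and the others are attempted again. A bound on the average error is therefore enough.

Working with averages also gives the sharp dependence on $r$. Steps 1 and 2 adapt the sampling to $B$, which makes the relevant leverage scores $O(r)$ on average over $B$, however coherent the tensor is.

**Remark 1.** For $d\ge3$ we have $H\le3rp^{d-1}$ for every $\kappa$. Up to logarithms, the leading term is thus never worse than that of `tensor elimination`. For $\kappa=O(1)$ and $r=O(p^{1/(d-1)})$ it is smaller by a factor $p^{(d-2)/2}$, and the initialization cost $r^{(d-2)/2}p^{d/2}$ falls to $pr$.

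### 3.3 A Matching Lower Bound

Let $\mathrm R_n^*(p,r,\kappa)$ be the infimum over all policies of $\sup_{\mathcal X\in\mathcal C(p,r,\kappa)}\mathbb E\,\mathrm R_n$, with $N(0,1)$ noise.

**Theorem 2.** *For every $d\ge2$ there are constants $c_d,C_d>0$ such that, whenever $p,\kappa\ge C_d$, $2\le r\le p$ and $n\ge1$,*
$$\mathrm R_n^*(p,r,\kappa)\ge c_d\min\big\{n/\log p,\ \sqrt{nH}\big\}.$$

Taking $\delta=1/(2n)$ in Theorem 1, and using $\mathrm R_n\le2n$ and $D\le H\le2\kappa D$, gives the minimax rate.

**Corollary 1.** *Under the conditions of Theorem 2, $\mathrm R_n^*=\tilde\Theta(\sqrt{nH})$ for all $n\ge\kappa^8D$. If $\kappa$ is a constant, then $\mathrm R_n^*=\tilde\Theta(\min\{n,\sqrt{n(pr+r^d)}\})$ for all $n$.*

Theorem 2 is proved in Section S.1.2. The delicate cases are the term $H_2$ and, for matrices, the term $H_1$. There the best arm arises from two aligned perturbations, each spread over about $r$ coordinates. An adaptive learner could detect such a perturbation by concentrating on one coordinate. We prevent this by adding a random background that can imitate the perturbation on any small set of coordinates.

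**Remark 2.** For large $\kappa$ and $n<\kappa^8D$, the term $\kappa^4D$ may dominate the upper bound. Where it does, we claim neither optimality nor an improvement on the lower-order terms of earlier bounds. The logarithms and the dependence on $d$ have not been optimized.

## References

Agarwal, N., Bullins, B., and Hazan, E. (2017), "Second-order stochastic optimization for machine learning in linear time," *JMLR*, 18.

Baraniuk, R., Davenport, M., DeVore, R., and Wakin, M. (2008), "A simple proof of the restricted isometry property for random matrices," *Constructive Approximation*, 28.

Chen, Y., Fan, J., Ma, C., and Yan, Y. (2019), "Inference and uncertainty quantification for noisy matrix completion," *PNAS*, 116.

Dasgupta, S. and Gupta, A. (2003), "An elementary proof of a theorem of Johnson and Lindenstrauss," *Random Structures & Algorithms*, 22.

Efron, B. and Stein, C. (1981), "The jackknife estimate of variance," *Annals of Statistics*, 9.

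Hao, B., Lattimore, T., and Wang, M. (2020), "High-dimensional sparse linear bandits," *NeurIPS*.

Ingster, Y. and Suslina, I. (2003), *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Jedra, Y., Réveillard, W., Stojanovic, S., and Proutiere, A. (2024), "Low-rank bandits via tight two-to-infinity singular subspace recovery," *ICML*.

Jun, K.-S., Willett, R., Wright, S., and Nowak, R. (2019), "Bilinear bandits with low-rank structure," *ICML*.

Katariya, S., Kveton, B., Szepesvári, C., Vernade, C., and Wen, Z. (2017), "Stochastic rank-1 bandits," *AISTATS*.

Krishnamurthy, A. and Singh, A. (2013), "Low-rank matrix and tensor completion via adaptive sampling," *NeurIPS*.

Lattimore, T. and Szepesvári, C. (2020), *Bandit Algorithms*, Cambridge University Press.

Lattimore, T., Szepesvári, C., and Weisz, G. (2020), "Learning with good feature representations in bandits and in RL with a generative model," *ICML*.

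Li, J., Simchi-Levi, D., and Sun, W. W. (2026), "LLM evaluation as tensor completion: Low rank structure and semiparametric efficiency," arXiv:2604.05460.

Li, J., Yang, Y., Wang, Y., and Tang, S. (2025), "A unified regularization approach to high-dimensional generalized tensor bandits," arXiv:2501.10722.

Liu, Z., Kang, Y., and Lee, T. C. M. (2026), "Low-rank single-index bandits with unknown links: From matrices to tensors," arXiv:2609.33025.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008), "Higher order influence functions and minimax estimation of nonlinear functionals," arXiv:0805.3040.

Shi, C., Shen, C., and Sidiropoulos, N. D. (2023), "On high-dimensional and low-rank tensor bandits," arXiv:2305.03884.

Stojanovic, S., Jedra, Y., and Proutiere, A. (2023), "Spectral entry-wise matrix estimation for low-rank reinforcement learning," arXiv:2310.06793.

Tropp, J. (2012), "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, 12.

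Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Zhang, A. (2019), "Cross: Efficient low-rank tensor completion," *Annals of Statistics*, 47.

Zhou, J., Hao, B., Wen, Z., Zhang, J., and Sun, W. W. (2020), "Stochastic low-rank tensor bandits for multi-dimensional online decision making," arXiv:2007.15788.

---

# Supplementary Materials

Section S.1 proves Theorems 1 and 2, and Section S.2 analyzes a single trial. Section S.3 proves Lemma 1 and states the three random matrix facts (F1)–(F3) that we use.

## S.1 Proofs of Main Theorems

### S.1.1 Proof of Theorem 1

Since $\mathrm R_n\le2n$, we may assume $n\ge\kappa^4D$. In particular $p,r,\kappa\le n$. The following lemma is proved in Section S.2.

**Lemma S1.** *Let $n\ge\kappa^4D$ and $1/n\le\varepsilon\le1$. A trial on $(B,\varepsilon)$ has the following properties.*

*(a) For each $a\in B$, the probability of a report at $a$ with error greater than $\varepsilon$ is at most $1/8$.*

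*(b) The expected fraction of arms of $B$ on which it abstains is at most $1/8$.*

Every pull has nonnegative regret, so we may let all phases run to completion. There are at most $\log_2n\le L$ phases, and each has $\varepsilon_k\ge1/n$.

Condition on the history before a round. By (a) and Hoeffding's inequality, a given arm receives more than $L/4$ inaccurate reports with probability at most $e^{-L/32}$. Otherwise, if the arm leaves $B$, most of its reports are accurate, and so is their median.

An arm stays in $B$ only if at least $L/4$ trials abstain on it. By (b) and Markov's inequality, each round at least halves the expected size of $B$. Hence, outside an event of probability
$$L^2p^de^{-L/32}+Lp^d2^{-L}\le\delta,$$
every phase empties $B$ and satisfies $|\hat x_k(a)-\mathcal X(a)|\le\varepsilon_k$ on $\mathbb A_k$. An optimal arm then survives every phase, and all arms in $\mathbb A_k$ have gap at most $8\varepsilon_k$.

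Consider one trial in phase $k$. Step 2 makes at most $dq(P+q)\lesssim L^2\kappa^4D$ pulls. The two fits make $2(dL+1)N\lesssim L^2(\kappa^4D+H/\varepsilon_k)$ pulls. Each of these pulls costs at most $2$. The sketch of $B'$ costs at most $8\varepsilon_kN_B\lesssim LH/\varepsilon_k$.

A phase has at most $L^2$ trials. With $\varepsilon_*=L^2\sqrt{H/n}$, the arm played after the last phase has gap at most $8\varepsilon_*$. Summing over phases gives
$$\mathrm R_n\lesssim L^5\kappa^4D+L^4H/\varepsilon_*+n\varepsilon_*=L^5\kappa^4D+2L^2\sqrt{nH}.\qquad\blacksquare$$

### S.1.2 Proof of Theorem 2

Put $\varepsilon=c\min\{1/\log p,\sqrt{H/n}\}$ for a small constant $c$. We show that every policy has expected regret $\gtrsim n\varepsilon$ on some member of the class.

**Step 1: preliminaries.** Let $g$ be the largest power of two not exceeding $p/4$. Let $h=1$ if $r<16$, and otherwise let $h$ be the largest power of two not exceeding $r/4$. Then $h$ divides $g$, $h+1\le r$, $g\asymp p$ and $h\asymp r$. Let $\mathbf W$ be a Hadamard matrix indexed by $\mathbb Z_h$. Let $Q$ be a set of $g$ indices with a labeling $\ell:Q\to\mathbb Z_h$ that takes each value equally often. Put $\gamma=C_2/\kappa$ for a large constant $C_2$, and take $C_d$ large enough that $\gamma\le1/4$.

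It suffices to construct tensors with sides $p_j\le p$. Repeating each index at least $\lfloor p/p_j\rfloor$ times brings all sides to $p$, preserves the bandit problem, and reduces $\sigma$ by a factor of at most $2^{d/2}$.

Call a matrix *flat* if its entries are $\pm\gamma$ and it has exactly $h$ nonzero singular values, all equal. In our constructions, every matricization with more than one row has one of two forms:

- it has rank at most $h$ and contains a flat submatrix;
- it has rank at most $h+1$ and contains the direct sum of a flat matrix and a matrix with all entries $1/2$.

Each of these blocks holds a fraction $\gtrsim1$ of all entries. Passing to a submatrix cannot increase singular values, so $\sigma\gtrsim\gamma/\sqrt h$. For $C_2$ large, the singular value condition of Assumption 2 follows.

If $r<16$ or $d=2$, then $H\asymp H_1$. Otherwise $H$ is comparable to the largest of $H_1$, $r^d$ and $H_2$. Steps 2–4 cover all these cases. The first two constructions use a standard change of measure.

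**Lemma S2.** *Let $\mathcal G$ be a set of $K\ge4$ arms. Suppose $\mathcal X_0=1/2$ on $\mathcal G$, and for each $a^*\in\mathcal G$ let $\mathcal X_{a^*}$ equal $1/2+\varepsilon\mathbf 1\{a=a^*\}$ on $\mathcal G$. Outside $\mathcal G$, suppose all these tensors are at most $1/4$ and*
$$\frac1K\sum_{a^*}\big(\mathcal X_{a^*}(a)-\mathcal X_0(a)\big)^2\le\frac{\varepsilon}{K'}.$$
*If $\varepsilon\le1/4$ and $n\varepsilon^2\le\min\{K,K'\}/8$, then every policy has expected regret at least $n\varepsilon/4$ on one of these tensors.*

*Proof.* Suppose the regret on $\mathcal X_0$ is below $n\varepsilon/4$. Then the expected number of pulls outside $\mathcal G$ is at most $n\varepsilon$. By the chain rule, the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_{a^*})$ over $a^*$ is at most $\frac12n\varepsilon^2(1/K+1/K')\le1/8$. By the inequalities of Pinsker and Jensen, the expected number of pulls of $a^*$ under $\mathbb P_{a^*}$ is on average at most $n/K+n/4\le n/2$. Every other pull costs at least $\varepsilon$. $\square$

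**Step 2: the case $H\asymp H_1$, with $d\ge3$ or $h=1$.** Index modes 1 and 2 by $G\sqcup Q$, where $|G|=g$. Index modes 3 and 4, when present, by $\mathbb Z_h$, and give any further mode length one. An arm has labels $(u,w)$, equal to $(a_3,a_4)$ if $d\ge4$, to $(a_3,a_3)$ if $d=3$, and to $(0,0)$ if $d=2$.

Let $\chi_u(i)=\mathbf W_{\ell(i),u}$ on $Q$ and $\chi_u=0$ on $G$. Let $\mathcal G=\{a:a_1,a_2\in G\}$. For $a^*\in\mathcal G$ with labels $(u^*,w^*)$, define
$$\mathcal X_{a^*}(a)=\tfrac12\mathbf 1_{\mathcal G}(a)+\big(\sqrt\gamma\,\chi_u(a_1)+\sqrt\varepsilon\,\mathbf 1\{a_1=a_1^*,u=u^*\}\big)\big(\sqrt\gamma\,\chi_w(a_2)+\sqrt\varepsilon\,\mathbf 1\{a_2=a_2^*,w=w^*\}\big).$$
Define $\mathcal X_0$ by deleting the $\sqrt\varepsilon$ terms.

Modes 1 and 2 have rank at most $h+1$, and the other modes have rank at most $h$. The entries with $a_1,a_2\in Q$ form a flat block in each matricization with more than one row. In modes 1 and 2, deleting the slices $a_1^*$ and $a_2^*$ leaves the direct sum of this block and a constant block. So all these tensors belong to the class.

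Lemma S2 applies with $K=g^2h^{d'}\asymp p^2r^{d'}$ and $K'=gh/\gamma\asymp\kappa pr$.

**Step 3: the case $H\asymp r^d$, with $d\ge3$ and $h\ge4$.** Index all modes by $\mathbb Z_h$. Fix $E\subset\mathbb Z_h$ of size $h/2$, and let $\mathcal G=E^d$. Let $\mathcal X_0(a)=1/2$ on $\mathcal G$ and $\mathcal X_0(a)=\gamma\mathbf W_{a_1,a_2+\dots+a_d}$ elsewhere. Obtain $\mathcal X_{a^*}$ by adding $\varepsilon$ at $a^*\in\mathcal G$.

For mode $j$, choose $j'\notin\{1,j\}$ and keep the fibers with $a_{j'}\notin E$. The rows of this submatrix are orthogonal. For $j\ge2$ this follows by summing over $a_1$. For $j=1$ it holds because $a_2+\dots+a_d$ is equidistributed. The submatrix is therefore flat, and Lemma S2 applies with $K=(h/2)^d$ and $K'=\infty$.

**Step 4: the construction for the remaining cases.** Now $h\ge4$, and either $d=2$, or $d\ge3$ and $H\asymp H_2$. We define the tensor through its mode-1 matricization $\mathbf M$. Its rows are $G\sqcup G_0\sqcup Q$, each part of size $g$. Its columns are $G'\sqcup G_0'\sqcup Q'$, with $|G'|=|G_0'|=g'$, chosen as follows.

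- If $d=2$, then $g'=g$ and $Q'$ is a labeled copy of $Q$.
- If $d\ge3$, the columns are the tuples in $\mathbb Z_h^{d-1}$. The sets $G'$ and $G_0'$ are two halves of $E^{d-1}$, with $E$ as in Step 3. The set $Q'$ contains the other tuples, each labeled by the sum of its coordinates.

In both cases
$$\min\{\kappa h\sqrt{gg'},\ gg'\}\asymp H,\qquad h(g+g')\lesssim D\le H.\tag{S1}$$

Let $\mathbf O$ be an orthogonal $h\times h$ matrix and put $\mathbf O'=\mathbf W\mathbf O/\sqrt h$. Split each into four blocks of $k=h/4$ columns, $\mathbf O_1,\dots,\mathbf O_4$ and $\mathbf O'_1,\dots,\mathbf O'_4$. If $\mathbf O$ is Haar distributed, so is $\mathbf O'$. By (F3) we can therefore fix $\mathbf O$ so that every submatrix formed by at most $c_0h$ rows of $\mathbf O_1$, or of $\mathbf O_2'$, has full row rank and singular values at least $1/4$. Set
$$\phi^2=\gamma\sqrt h,\qquad\rho^2=\frac1{66\sqrt h},\qquad\alpha^2=264\gamma\varepsilon\sqrt{g/g'},\qquad\beta^2=264\gamma\varepsilon\sqrt{g'/g}.$$

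Let $\mathbf u_i$ for $i\in G$ and $\mathbf w_j$ for $j\in G'$ be independent $N(0,\mathbf I_k)$ vectors. We call them the background. Given $(i^*,j^*)\in G\times G'$ and $\mathbf z\in\mathbb R^k$, define vectors in $\mathbb R^h=(\mathbb R^k)^4$ by
$$\mathbf x_i=\begin{cases}(\alpha/\phi)\,(\mathbf u_i,\,0,\,\mathbf z\mathbf 1\{i=i^*\},\,0)&i\in G,\\0&i\in G_0,\\\phi\,\mathbf O'^\top\mathbf e_{\ell(i)}&i\in Q,\end{cases}\qquad\mathbf y_j=\begin{cases}(\beta/\phi)\,(0,\,\mathbf w_j,\,\mathbf z\mathbf 1\{j=j^*\},\,0)&j\in G',\\0&j\in G_0',\\\phi\,\mathbf O^\top\mathbf e_{\ell(j)}&j\in Q'.\end{cases}$$
Let $\mathcal G=(G\cup G_0)\times(G'\cup G_0')$ and $\mathbf M_{ij}=\frac12\mathbf 1_{\mathcal G}(i,j)+\langle\mathbf x_i,\mathbf y_j\rangle$. Under the *null*, $\mathbf z=0$. Under the *alternative*, $\mathbf z$ is uniform on $\{\pm\rho\}^k$.

On $\mathcal G$ all entries equal $1/2$, except that the alternative raises $(i^*,j^*)$ by $\alpha\beta\rho^2k/\phi^2=\varepsilon$. The nonzero entries outside $\mathcal G$ are
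$$\mathbf M_{ij}=\begin{cases}\gamma\mathbf W_{\ell(i),\ell(j)}&\text{on }Q\times Q',\\\alpha\,(\mathbf O_1\mathbf u_i+\mathbf O_3\mathbf z\mathbf 1\{i=i^*\})_{\ell(j)}&\text{on }G\times Q',\\\beta\,(\mathbf O_2'\mathbf w_j+\mathbf O_3'\mathbf z\mathbf 1\{j=j^*\})_{\ell(i)}&\text{on }Q\times G'.\end{cases}\tag{S2}$$
There are at most $h(g+g')\le2p^d$ distinct random entries in (S2). Each is sub-Gaussian with variance proxy at most $\alpha^2+\beta^2$, and (S1) gives $\alpha^2+\beta^2\lesssim\varepsilon\le c/\log p$. So under either hypothesis, with probability at least $0.99$, all entries outside $\mathcal G$ lie in $[-1/4,1/4]$. We then call the tensor *admissible*.

An admissible tensor belongs to the class. Indeed, $\mathbf M$ has rank at most $h+1$. The block $Q\times Q'$ contains a flat submatrix for every mode: directly if $d=2$, and by the argument of Step 3 if $d\ge3$. In $\mathbf M$, this submatrix forms a direct sum with the constant block $G_0\times G_0'$. For $d\ge3$, the other modes have length $h$.

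**Step 5: bounding the numbers of pulls.** Suppose a policy has expected regret at most $n\varepsilon/400$ throughout the class. Put
$$m_1=50n\varepsilon/g,\qquad m_2=50n\varepsilon/g',\qquad m_3=50n/(gg').$$
By (S1) and $n\varepsilon^2\le c^2H$, for $c$ small and $p\ge C_d$ we have
$$\alpha^2m_1=\beta^2m_2\le c_0h,\qquad m_3\varepsilon^2\le1/2,\qquad m_3\le n/2.\tag{S3}$$
Let $\mathcal F$ be the event that the policy makes more than $m_1$ pulls in $\{i^*\}\times Q'$, more than $m_2$ pulls in $Q\times\{j^*\}$, or more than $m_3$ pulls of $(i^*,j^*)$.

The null law $\mathbb P_0$ does not depend on $(i^*,j^*)$. For an admissible tensor, pulls outside $\mathcal G$ cost at least $1/4$. By Markov's inequality, with $\mathbb P_0$-probability at least $0.98$ there are at most $n\varepsilon$ such pulls. In that case $\mathcal F$ occurs for at most a fraction $3/50$ of the pairs $(i^*,j^*)$. We can thus fix a pair with $\mathbb P_0(\mathcal F)\le0.08$.

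Stop the experiment just before a pull that would exceed one of the three limits. The event $\mathcal F$ is determined by the stopped experiment.

**Step 6: the second moment.** For any $\vartheta=(\mathbf z,t)\in\mathbb R^{k+1}$, consider the auxiliary bandit whose means are given by (S2) outside $\mathcal G$ and by $1/2+t\mathbf 1\{(i,j)=(i^*,j^*)\}$ on $\mathcal G$. Let $\mathbb P_\vartheta$ be the law of its stopped history, with the background integrated out.

Along a given sequence of arms, the mean rewards equal a known vector plus $\mathbf B\vartheta+\mathbf C\mathbf b$, where $\mathbf b$ collects the background. The policy's factors in the density involve neither $\vartheta$ nor $\mathbf b$. Gaussian integration therefore gives
$$\frac{d\mathbb P_\vartheta}{d\mathbb P_0}=\exp\big(\langle\vartheta,\zeta\rangle-\tfrac12\vartheta^\top\mathbf J\vartheta\big),$$
where $\zeta$ and $\mathbf J=\mathbf B^\top(\mathbf I+\mathbf C\mathbf C^\top)^{-1}\mathbf B$ are functions of the history. Equivalently,
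$$\vartheta^\top\mathbf J\vartheta=\min_{\mathbf b}\big\{\|\mathbf b\|^2+\|\mathbf B\vartheta+\mathbf C\mathbf b\|^2\big\}.\tag{S4}$$

We bound (S4) by choosing $\mathbf b$. Among the pulls in $\{i^*\}\times Q'$, at most $c_0h$ labels occur more than $m_1/(c_0h)$ times. By the choice of $\mathbf O$, there is $\mathbf u$ with $\|\mathbf u\|\le4\|\mathbf z\|$ such that $\mathbf O_1\mathbf u+\mathbf O_3\mathbf z$ vanishes on these labels. With $\mathbf u_{i^*}=\mathbf u$, row $i^*$ contributes at most
$$\|\mathbf u\|^2+\frac{\alpha^2m_1}{c_0h}\big(\|\mathbf u\|^2+\|\mathbf z\|^2\big)\le33\|\mathbf z\|^2.$$
Treat column $j^*$ in the same way and set the rest of the background to zero. This shows that every stopped history satisfies $\mathbf J\preceq\mathbf J_0:=\operatorname{diag}(66\,\mathbf I_k,\ m_3)$.

Append to the history one more observation $\zeta'\sim N\big((\mathbf J_0-\mathbf J)\vartheta,\ \mathbf J_0-\mathbf J\big)$. The likelihood ratio becomes
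$$\mathcal L_\vartheta=\exp\big(\langle\vartheta,\zeta+\zeta'\rangle-\tfrac12\vartheta^\top\mathbf J_0\vartheta\big).$$
Since $\mathbf J_0$ is deterministic and $\mathbb E_0\mathcal L_{\vartheta+\vartheta'}=1$, we get $\mathbb E_0\mathcal L_\vartheta\mathcal L_{\vartheta'}=\exp(\vartheta^\top\mathbf J_0\vartheta')$. The alternative has likelihood ratio $\bar{\mathcal L}=\mathbb E_{\mathbf z}\mathcal L_{(\mathbf z,\varepsilon)}$, and by (S3),
$$\mathbb E_0\bar{\mathcal L}^2=e^{m_3\varepsilon^2}\cosh(66\rho^2)^k\le e^{1/2+1/8}<2.$$
By the Cauchy–Schwarz inequality, $\mathcal F$ has probability at most $\sqrt{2\cdot0.08}=0.4$ under the alternative.

So with probability at least $0.59$ under the alternative, the tensor is admissible and its best arm is pulled at most $n/2$ times. The regret is then at least $n\varepsilon/2$. This contradicts the assumption made in Step 5. $\blacksquare$

## S.2 Proof of Lemma S1

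Hidden constants in this section do not depend on $C_1$.

**Step 1: the rough subspaces.** Let $\boldsymbol\Sigma_j=\mathbb E\,\mathbf x\mathbf x^\top/P$, where $\mathbf x$ is the mode-$j$ fiber through an arm drawn from $\mu$. Replication reduces $\sigma(\mathcal X)^2$ by a factor of at most $2^d$, and $\mu$ dominates $2^{-d}$ times the uniform law. Hence $\boldsymbol\Sigma_j$ has the same range as $\mathcal M_j(\mathcal X)$, and its nonzero eigenvalues are at least $2s^2$. Define
$$\mathcal E=\big\{\mathbf G_j\mathbf G_j^\top\succeq\boldsymbol\Sigma_j/2\ \text{ and }\ \|\hat{\mathbf G}_j-\mathbf G_j\|\le s/8\ \text{ for all }j\big\}.$$

Since $\|\mathbf x\|^2/P\le1$, (F1) applies to the whitened fibers with $R=1/(2s^2)$. The first condition therefore fails for a given $j$ with probability at most $re^{-qs^2/4}$. Since $Pq\lceil q/P\rceil\ge q\max\{P,q\}$, (F2) gives $\mathbb E\|\hat{\mathbf G}_j-\mathbf G_j\|\lesssim q^{-1/2}$. For $C_0$ large, Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge0.99$.

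From now on, condition on an outcome in $\mathcal E$ of the first two steps of the trial. By Weyl's inequality, exactly $\operatorname{rank}\mathcal M_j(\mathcal X)$ singular values are kept, and $\boldsymbol\Lambda_j\succeq(7s/8)\mathbf I$. Dropping the index $j$, put
$$\mathbf F=\mathbf Y\mathbf V\boldsymbol\Lambda^{-1}/\sqrt q=\sqrt P\big(\mathbf U+(\mathbf G-\hat{\mathbf G})\mathbf V\boldsymbol\Lambda^{-1}\big),\qquad\mathbf E=\mathbf I-\boldsymbol\Psi^\top\mathbf F=\mathbf U^\top(\hat{\mathbf G}-\mathbf G)\mathbf V\boldsymbol\Lambda^{-1}.$$
Then
$$\|\mathbf F\|\le\tfrac87\sqrt P,\qquad\|\mathbf E\|\le\tfrac17,\qquad\|\boldsymbol\Lambda^{-1}\mathbf E\boldsymbol\Lambda\|\le\tfrac17,\qquad\|\boldsymbol\Lambda^{-1}\mathbf U^\top\mathbf G\|\le\tfrac87.\tag{S5}$$

Let $\mathbf A=\mathbf F(\mathbf I-\mathbf E)^{-1}$. Its columns lie in the span of the mode-$j$ fibers, and $\boldsymbol\Psi^\top\mathbf A=\mathbf I$. They thus form a basis of that span, and $\mathbf A\boldsymbol\Psi^\top$ fixes every mode-$j$ fiber. Consequently,
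$$\mathcal X=[\![\mathcal S;\mathbf A_1,\dots,\mathbf A_d]\!],\qquad\text{where }\mathcal S=[\![\mathcal X;\boldsymbol\Psi_1^\top,\dots,\boldsymbol\Psi_d^\top]\!]\text{ and }\|\mathcal S\|_F\le1.$$

**Step 2: moments of a fit.** Put $\tau^2=P/N_0$ and $x=\tau^2/s^2\asymp\kappa^2pr/N_0$. For $C_1$ large we have $x\le1/25$, and hence $16\tau^2\|\boldsymbol\Lambda_j^{-1}\|_F^2\le r$.

Consider a fit from independent unbiased sketches whose covariances are at most $1+\lambda^2$ times the nominal ones. This covers both the pilot fit and the artificially perturbed fit. Its $d+1$ components are independent. We claim that
$$\mathbb E\hat{\mathcal S}=\mathcal S,\quad\operatorname{Cov}(\hat{\mathcal S})\preceq\mathbf I/N_0,\quad\mathbb E\hat{\mathbf A}_j=\bar{\mathbf A}_j:=\mathbf A_j(\mathbf I-\mathbf E_j^L),\quad\operatorname{Cov}(\hat{\mathbf A}_j(i))\preceq16\tau^2\boldsymbol\Lambda_j^{-2}.\tag{S6}$$

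The claims on the core follow from $\boldsymbol\Psi_j^\top\boldsymbol\Psi_j=\mathbf I/P$. For the factors, rewrite (2) as
$$\mathbf A^{(l)}=\mathbf F+\mathbf A^{(l-1)}\mathbf E+(\mathbf I-\mathbf A^{(l-1)}\boldsymbol\Psi^\top)\boldsymbol\xi_l,\qquad\boldsymbol\xi_l=(\hat{\mathbf Y}_l-\mathbf Y)\mathbf V\boldsymbol\Lambda^{-1}/\sqrt q.$$
The matrix $\boldsymbol\xi_l$ is centered and independent of $\mathbf A^{(l-1)}$. For fixed vectors $\mathbf w$ and $\mathbf u$ it satisfies $\mathbb E(\mathbf w^\top\boldsymbol\xi_l\mathbf u)^2\le\tau^2\|\mathbf w\|^2\|\boldsymbol\Lambda^{-1}\mathbf u\|^2$. Taking expectations gives $\mathbb E\mathbf A^{(l)}=\mathbf F\sum_{0\le t<l}\mathbf E^t$, which proves the claim on the mean. Both this matrix and $\mathbf A$ have norm at most $\frac43\sqrt P$.

Let $\mathbf a_l$ be row $i$ of $\mathbf A^{(l)}$, and assume the covariance bound for $\mathbf a_{l-1}$. Then $\mathbb E\|\mathbf a_{l-1}\|^2\le\frac{16}9P+r\le3P$, so $\mathbb E\|\mathbf e_i-\boldsymbol\Psi\mathbf a_{l-1}^\top\|^2\le8$. By (S5),
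$$\operatorname{Var}(\mathbf a_l\mathbf u)\le16\tau^2\|\boldsymbol\Lambda^{-1}\mathbf E\mathbf u\|^2+8\tau^2\|\boldsymbol\Lambda^{-1}\mathbf u\|^2\le16\tau^2\|\boldsymbol\Lambda^{-1}\mathbf u\|^2.$$
Induction from $\mathbf a_0=0$ proves (S6).

**Step 3: proof of (a).** Condition also on the pilot fit. Replacing every sketch in (3) by its mean gives
$$\mathcal X|_{B'}+(\mathbf I-\Pi)(\bar{\mathcal X}-\mathcal X)|_{B'},\qquad\bar{\mathcal X}=[\![\mathcal S;\bar{\mathbf A}_1,\dots,\bar{\mathbf A}_d]\!].$$
Each coordinate of the second term is bounded in absolute value by
$$\|\bar{\mathcal X}-\mathcal X\|_F\le d\big(\tfrac43\sqrt P\big)^d7^{-L}\le\varepsilon/2.$$
By Lemma 1, each $a\in B'$ satisfies $|Z(a)-\mathcal X(a)|\le\sqrt{v(a)}+\varepsilon/2$ with probability at least $0.9$. A report requires $\sqrt{v(a)}\le\varepsilon/2$. An inaccurate report at $a$ therefore has unconditional probability at most $0.1+0.01<1/8$.

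**Step 4: average leverage.** The rows of $\bar{\mathbf A}_j$ agree on copies of an index, and index $i$ has at least $p\nu_j(i)$ copies. Together with (S6), this gives
$$\mathbb E_{a\sim\nu}\mathbb E\|\tilde{\mathbf A}_j(a_j)\|^2\le\|\bar{\mathbf A}_j\|_F^2/p+r\le5r.$$
By Markov's inequality,
$$\mathbb E|B\setminus B'|\le|B|/20.\tag{S7}$$

Next we show that, for every nonempty $T\subseteq[d]$,
$$\mathbb E_{a\sim\nu}\big\|\mathcal S\times_{j\in T}\boldsymbol\Lambda_j^{-1}\times_{j\notin T}\bar{\mathbf A}_j(a_j)\big\|_F^2\lesssim r\,s^{-2(|T|-1)}.\tag{S8}$$
Fix $k\in T$. Since $\|\boldsymbol\Lambda_j^{-1}\|\lesssim1/s$, it suffices to keep only $\boldsymbol\Lambda_k^{-1}$ and prove the bound $\lesssim r$. Replacing each $\bar{\mathbf A}_j$ by $\mathbf A_j$ then changes the norm by $\lesssim s^{-1}P^{d/2}7^{-L}\le1$.

Let $\mathcal X_a$ be the subtensor obtained by fixing the coordinates outside $T$ to those of $a$. Since $\mathbf A_j\boldsymbol\Psi_j^\top$ fixes the mode-$j$ fibers,
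$$\mathcal S\times_{j\notin T}\mathbf A_j(a_j)=\mathcal X_a\times_{j\in T}\boldsymbol\Psi_j^\top.$$
Apply $\boldsymbol\Lambda_k^{-1}$ in mode $k$ and use $\|\boldsymbol\Psi_j\|^2=1/P$. The squared norm of the result is at most the average of $\|\boldsymbol\Lambda_k^{-1}\mathbf U_k^\top\mathbf x\|^2/P$ over the mode-$k$ fibers $\mathbf x$ of $\mathcal X_a$. In the definition of $\mu$, exactly the coordinates in $T$ are replaced with probability $2^{-d}$. The expectation over $a\sim\nu$ is therefore at most
$$2^d\operatorname{tr}\big(\boldsymbol\Lambda_k^{-1}\mathbf U_k^\top\boldsymbol\Sigma_k\mathbf U_k\boldsymbol\Lambda_k^{-1}\big)\le2^{d+1}\|\boldsymbol\Lambda_k^{-1}\mathbf U_k^\top\mathbf G_k\|_F^2\lesssim r,$$
by $\mathcal E$ and (S5). This proves (S8).

**Step 5: expansion around the pilot.** Let a superscript $\#$ denote quantities computed from the fresh sketches with the artificial noise added. Put $\Delta_0=\mathcal S^\#-\tilde{\mathcal S}$ and $\Delta_j=\mathbf A_j^\#-\tilde{\mathbf A}_j$. These are centered, and their covariances obey twice the bounds in (S6). By multilinearity,
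$$[\![\mathcal S^\#;\mathbf A_1^\#,\dots,\mathbf A_d^\#]\!]=\sum_{T\subseteq\{0,\dots,d\}}\mathcal R_T,$$
where $\mathcal R_T\in\mathbb V_T$ has $\Delta_j$ in the slots $j\in T$ and the pilot components elsewhere. Define
$$w_T=\frac1{|B|}\,\mathbb E\sum_{a\in B'}\mathcal R_T(a)^2,$$
where the expectation covers both fits and the artificial noise.

Suppose $0\in T$. The tensor $\Delta_0$ is independent of all factors and of $B'$. Also $\mathbb E\|\Delta_j(i)\|^2\lesssim rx$ for $j\ge1$, and $\|\tilde{\mathbf A}_j(a_j)\|^2\lesssim r$ on $B'$. Independence across slots gives
$$w_T\lesssim r^dx^{|T|-1}/N_0.\tag{S9}$$

Suppose instead that $T$ is nonempty and $0\notin T$. Write $\tilde{\mathcal S}=\mathcal S+(\tilde{\mathcal S}-\mathcal S)$. By the preceding argument, the centered part contributes $\lesssim r^dx^{|T|}/N_0\le x^{|T|}/\kappa^2$.

For the part with core $\mathcal S$, enlarge the sum from $B'$ to $B$ and write $\tilde{\mathbf A}_j=\bar{\mathbf A}_j+(\tilde{\mathbf A}_j-\bar{\mathbf A}_j)$ for $j\notin T$. Each resulting term has independent centered rows in a set of slots $T'\supseteq T$, with covariances bounded by a constant times $\tau^2\boldsymbol\Lambda_j^{-2}$. It has $\bar{\mathbf A}_j(a_j)$ in the other factor slots. By (S8), its mean square is $\lesssim rs^2x^{|T'|}$. Since $rs^2\asymp\kappa^{-2}$ and $x\le1$,
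$$w_T\lesssim x^{|T|}/\kappa^2.\tag{S10}$$

Substituting $x\asymp\kappa^2pr/N_0$ in (S9) and (S10) gives, for distinct $j,k\in[d]$,
$$w_{\{j,k\}}\lesssim\Big(\frac{\kappa pr}{N_0}\Big)^2,\qquad w_{\{0,j\}}\lesssim\Big(\frac{\kappa\sqrt{pr^{d+1}}}{N_0}\Big)^2,\qquad w_T\lesssim\frac{\kappa^4D^3}{N_0^3}\quad(|T|\ge3).$$
A pair is left out of $\mathcal T$ only when the corresponding numerator equals $H_1$ or $H_2$. Moreover, $N_0\ge C_1H/\varepsilon$ and $N_0^3\ge C_1^3\,\kappa^4D\,(D/\varepsilon)^2$. Hence
$$w_T\lesssim\varepsilon^2/C_1\qquad\text{for all }T\notin\mathcal T.\tag{S11}$$

**Step 6: proof of (b).** We have $\mathbb V_\emptyset\subseteq\mathbb V_{\{0\}}$, and the spaces $\mathbb V_{\{0\}}$, $\mathbb V_{\{j\}}$ and $\mathbb V_{\{0,j\}}$ have dimensions at most $r^d$, $Pr$ and $Pr^{d-1}$.

To bound $\dim\mathbb V_{\{j,k\}}$, unfold its elements with modes $j$ and $k$ as the row index. All $P^2$ rows lie in the row space of the same unfolding of $\tilde{\mathcal S}\times_{l\ne j,k}\tilde{\mathbf A}_l$. That unfolding has rank at most $\min\{r^2,r^{d-2}\}=r^{d'}$, so $\dim\mathbb V_{\{j,k\}}\le P^2r^{d'}$. The definition of $\mathcal T$ now gives $\operatorname{rank}\Pi\lesssim H$.

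Given the pilot, the law of total variance bounds the expectation of $v(a)$ by the variance of $Z^\#(a)$. The two summands in (3) are conditionally independent. The covariance of $\mathbf y^\#$ is at most $|B'|\varepsilon^2\mathbf I/(C_1H)$. The contraction $\mathbf I-\Pi$ annihilates $\mathcal R_T|_{B'}$ for $T\in\mathcal T$. By (S11),
$$\frac1{|B|}\,\mathbb E\sum_{a\in B'}v(a)\le\frac{\varepsilon^2\,\mathbb E\operatorname{rank}\Pi}{C_1H}+2^{d+1}\sum_{T\notin\mathcal T}w_T\lesssim\frac{\varepsilon^2}{C_1}.$$
For $C_1$ large the left side is at most $\varepsilon^2/80$. The expected number of $a\in B'$ with $v(a)>\varepsilon^2/4$ is then at most $|B|/20$. Adding (S7) and $\mathbb P(\mathcal E^c)$, the expected fraction of abstentions is at most $0.11<1/8$. $\blacksquare$

## S.3 Auxiliary Results

### S.3.1 Proof of Lemma 1

Put $\lambda^2=11m$. For nonempty $T\subseteq[m]$, let $f_T$ be the mixed derivative of $f$ at $\hat\theta$, taken once in each argument $l\in T$. Since $f$ is affine in each argument, the tensor $f_T$ depends only on $(\hat\theta_l)_{l\notin T}$, and
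$$f(\hat\theta+\mathbf z)-f(\hat\theta)=\sum_{T\ne\emptyset}\Big\langle f_T,\bigotimes_{l\in T}\mathbf z_l\Big\rangle\qquad\text{for all }\mathbf z.$$
Let $s_T^2=\|f_T\|_F^2\prod_{l\in T}\omega_l$. For $\mathbf z=\lambda\mathbf g$, the summands are centered and uncorrelated given $\hat\theta$. Hence $v=\sum_T\lambda^{2|T|}s_T^2$.

For $\mathbf z=\theta-\hat\theta$, call the summands $Z_T$. The tensor $\bigotimes_{l\in T}\mathbf z_l$ is independent of $f_T$, and its second-moment matrix is at most $\big(\prod_{l\in T}\omega_l\big)\mathbf I$. Thus $\mathbb E[Z_T^2/s_T^2]\le1$, with the convention $0/0=0$. By the Cauchy–Schwarz inequality,
$$\big(f(\theta)-f(\hat\theta)\big)^2\le v\sum_{T\ne\emptyset}\lambda^{-2|T|}Z_T^2/s_T^2.$$
The last sum has expectation at most $(1+\lambda^{-2})^m-1\le e^{1/11}-1<1/10$. Markov's inequality completes the proof. $\blacksquare$

### S.3.2 Facts on Random Matrices

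**(F1)** (Tropp, 2012, Theorem 1.1.) Take $q$ independent positive semidefinite $k\times k$ matrices, each with mean $\mathbf I$ and norm at most $R$. Their average has smallest eigenvalue at least $1/2$ with probability at least $1-ke^{-q/(8R)}$.

**(F2)** (Vershynin, 2018, Theorem 4.4.5, integrated.) A $P\times q$ matrix with independent centered 1-sub-Gaussian entries has expected operator norm at most an absolute constant times $\sqrt P+\sqrt q$.

**(F3)** There is an absolute constant $c_0>0$ with the following property. Let $h$ be divisible by $4$, and let $\mathbf O_1$ consist of $h/4$ prescribed columns of a Haar orthogonal $h\times h$ matrix. With probability greater than $1/2$, we have $\|\mathbf O_1^\top\mathbf w\|\ge\|\mathbf w\|/4$ for all $\mathbf w$ with at most $c_0h$ nonzero coordinates.

This is the restricted isometry property of $2\mathbf O_1^\top$ (Baraniuk et al., 2008, Theorem 5.2). The concentration hypothesis of that theorem holds for random projections by Dasgupta and Gupta (2003, Lemma 2.2). For bounded $h$, the statement becomes vacuous after decreasing $c_0$.
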